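# A Note on Scaling-Invariant SOS Relaxations for Polynomial Optimization Problems over Symmetric Cones

Claude

*Autonomous unpublished manuscript*

**Abstract.**

A constraint over a symmetric cone is unchanged by a scaling of the cone, but its SOS (sum of squares) relaxation by Kojima and Muramatsu can lose finite convergence. This note determines when the defect can be removed, among all relaxations built from one fixed, strictly feasible semidefinite lift of the cone. In two or more variables, the least order of a lift giving a scaling-invariant relaxation equals the least order of a symmetric matrix embedding of the Jordan algebra. Within this class, the matrix SOS relaxation is the only invariant one for the positive semidefinite cone, the $(1+q)$-dimensional second-order cone requires order at least $2^{\lfloor q/2\rfloor}$, and the exceptional cone has no invariant relaxation. The proof rests on an exact criterion for one such relaxation to dominate another.

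**Key words.**

Polynomial Optimization Problem, Symmetric Cone, Euclidean Jordan Algebra, Sum of Squares, Scaling Invariance, Semidefinite Lift, Completely Positive Map

## 1 Main result

Let $(\mathcal E,\circ)$ be a Euclidean Jordan algebra with identity $e$, associative inner product $\bullet$ and symmetric cone $\mathcal E_+$. We write $\mathbb R[x]$ and $\mathcal E[x]$ for the real and the $\mathcal E$-valued polynomials in $x=(x_1,\dots,x_n)$, and $\mathbb R[x]^2$ and $\mathcal E[x]^2$ for their sums of squares. Kojima and Muramatsu [17] relaxed the POP (polynomial optimization problem)

$$\text{minimize } f(x)\ \text{ subject to } g(x)\in\mathcal E_+ \tag{1}$$

by searching for identities $f-\zeta=s+g\bullet w$ with $s\in\mathbb R[x]^2$ and a *multiplier* $w\in\mathcal E[x]^2$. In [18] they proved convergence of a sparse version.

Problem (1) involves only the cone, whereas $\mathcal E[x]^2$ involves the product $\circ$. Put $L(a)y=a\circ y$ and $P(a)=2L(a)^2-L(a^2)$. For $a$ in the interior of $\mathcal E_+$, the map $P(a)$ is an automorphism of $\mathcal E_+$, called a *scaling*. Replacing $g$ by $P(a)g$ does not change (1), and interior-point methods exploit this freedom [21]. We ask whether an SOS relaxation can be made independent of the scaling, and at what cost.

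The relaxation of [17, 18] is not independent of it. Let $\mathcal S^N$ denote the real symmetric matrices of order $N$, and consider the following POP in $X,Y\in\mathcal S^2$:

$$\text{minimize } \operatorname{tr}(YX^2)\ \text{ subject to } DYD\in\mathcal S^2_+,\quad \|X\|^2+\|Y\|^2\le1. \tag{2}$$

The problem is the same for every positive definite $D$. For $D=I$ the relaxation is exact at order 2. For $D=\operatorname{diag}(1,2)$ it is exact at no order, as we verify in Section 3.

We look for a remedy among all relaxations of the following kind. A *lift of order $N$* is a subspace $U\subset\mathcal S^N$ with a linear map $\pi:U\to\mathcal E$ such that, for $U_+=U\cap\mathcal S^N_+$,

$$\pi(U_+)=\mathcal E_+,\qquad U\text{ contains a positive definite matrix},\qquad U_+\cap\ker\pi=\{0\}. \tag{3}$$

The last two conditions are primal and dual strict feasibility. An *SOS matrix* is a product $FF^T$, where $F$ is a rectangular polynomial matrix. The multipliers of the lift are

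$$\mathcal W[x]=\{\pi(Z):Z\text{ is an SOS matrix with values in }U\}.$$

This class contains the standard constructions.

- Taking $N=\dim\mathcal E$, $U=\mathcal S^N$ and $\pi(vv^T)=v\circ v$ gives $\mathcal E[x]^2$. Other maps $\pi$ on $U=\mathcal S^N$ give the sums of squares in algebras of Papp and Alizadeh [22].
- Taking $U=\mathcal E=\mathcal S^\ell$ and the identity map gives the matrix SOS relaxation [14, 16, 24].
- Taking $U=L(\mathcal E)$ and $\pi=L^{-1}$ gives, for second-order cones, the arrow matrix relaxation discussed in [15].

We call a lift *invariant* if $T\mathcal W[x_1,x_2]\subset\mathcal W[x_1,x_2]$ for every scaling $T$. We will see that this implies $T\mathcal W[x]=\mathcal W[x]$ for every $n$. It is also necessary if scalings are to preserve finite convergence for POPs in three variables.

An *embedding of order $N$* is an injective linear map $\rho:\mathcal E\to\mathcal S^N$ with $\rho(e)=I$ and $\rho(y^2)=\rho(y)^2$. It gives two lifts, $(\rho(\mathcal E),\rho^{-1})$ and $(\mathcal S^N,\rho^*)$, where $\rho^*$ is the adjoint. Their multipliers are

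$$\mathcal W_\rho[x]=\{w:\rho(w)\text{ is an SOS matrix}\},\qquad \mathcal W^\rho[x]=\{\rho^*(Z):Z\text{ is an SOS matrix}\}.$$

Our answer is as follows.

**Theorem 1** *Let $(U,\pi)$ be an invariant lift of order $N$. Then there are embeddings $\rho_1,\rho_2$ of orders at most $N$ such that, for every $n$,*

$$\mathcal E[x]^2\subset\mathcal W_{\rho_1}[x]\subset\mathcal W[x]\subset\mathcal W^{\rho_2}[x], \tag{4}$$

*with equality in the last inclusion if $U=\mathcal S^N$. Conversely, both lifts given by any embedding are invariant.*

**Corollary 2**

1. *Let $\mathcal E$ be the $\ell\times\ell$ Hermitian matrices over $\mathbb K=\mathbb R$ or $\mathbb C$ with $\ell\ge2$, or over $\mathbb K=\mathbb H$ with $\ell\ge3$. Then the multipliers of every invariant lift are exactly the products $FF^*$ of polynomial matrices over $\mathbb K$.*
2. *For the second-order cone $\mathcal Q^{1+q}_+$ with $q\ge2$, the least order $N_q$ of an invariant lift is $2,4,8,8,16,16,16,16$ for $q=2,\dots,9$, and $N_{q+8}=16N_q$. In particular $N_q\ge2^{\lfloor q/2\rfloor}$.*
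3. *If $\mathcal E$ has the 27-dimensional exceptional algebra as a factor, there is no invariant lift.*

Thus invariance raises the order of the lift for a second-order cone from the value $q+1$ in [17, 18] to an exponential one. Two variables are needed in the hypothesis. For $n=1$, every positive semidefinite polynomial matrix is an SOS matrix [3], so the lift $(L(\mathcal E),L^{-1})$ yields all $\mathcal E_+$-valued polynomials, for every $\mathcal E$.

The closest earlier comparison of multipliers is by Kapelevich, Coey and Vielma [15], who separate $\mathcal E[x]^2$ from the arrow matrix cone by an example. Lemma 3 below decides inclusion for any two lifts. Its model is the characterization of matricial inclusion of linear matrix inequalities by Helton, Klep and McCullough [13]; see also [5, 9]. Here two commuting variables replace their matrix variables. Lower bounds for equivariant lifts [8, 11] assume that a group acts on the lift. Theorem 1 assumes only invariance of the multipliers, and the action has to be constructed.

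Section 2 proves Theorem 1 and Corollary 2. Section 3 draws the consequences for sparse relaxations and gives two lower bounds that hold for arbitrary SDP (semidefinite programming) formulations.

## 2 Proof

### 2.1 Scalings, lifts and completely positive maps

We use the following standard facts on symmetric cones; see [7]. Scalings are self-adjoint, and $P(a)^{-1}=P(a^{-1})$. They generate the identity component $\mathcal G$ of the automorphism group of $\mathcal E_+$. This group is the product of the corresponding groups of the simple ideals of $\mathcal E$. Each factor is the product of the positive scalars and a connected semisimple Lie group, possibly trivial. It has a compact subgroup that is transitive on the primitive idempotents of its ideal. Primitive idempotents generate the extreme rays of $\mathcal E_+$.

For an idempotent $c$ and $t>0$, the scaling $T_t=P(c+t(e-c))$ satisfies

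$$T_tc=c,\qquad T_t(e-c)=t^2(e-c),\qquad T_t^{-1}=T_{1/t}. \tag{5}$$

If $c$ is primitive, then $T_ty\to P(c)y=\lambda_c(y)c$ as $t\to0$, where $\lambda_c$ is a linear functional.

Matrices carry the trace inner product and the Frobenius norm. By (3) and compactness, each lift has a constant $\kappa$ with

$$\operatorname{tr}Z\le\kappa\,e\bullet\pi(Z)\qquad(Z\in U_+). \tag{6}$$

Let $\mathcal W[x]_r$ be the set of multipliers of degree at most $2r$. If $\pi(FF^T)\in\mathcal W[x]_r$, then (6) gives $\deg F\le r$. By factoring a Gram matrix, we may take $F$ to have $N\binom{n+r}{r}$ columns. Hence $\mathcal W[x]_r$ has an SDP formulation of that order, and it is closed by (6).

A map $\Phi:\mathcal S^N\to\mathcal S^{N'}$ is *CP (completely positive)* if $\Phi(Z)=\sum_iK_iZK_i^T$ for finitely many real matrices $K_i$. Such a map preserves SOS matrices, and its adjoint is CP. At most $NN'$ terms are needed, and $\sum_i\|K_i\|^2=\operatorname{tr}\Phi(I)$. Hence the CP maps satisfying a given upper bound on $\operatorname{tr}\Phi(I)$ form a compact set.

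A congruence transformation of $U$ does not change the multipliers, so we assume $I\in U$ whenever convenient.

### 2.2 Proof of Theorem 1 and Corollary 2

We need two lemmas.

**Lemma 3** *Let $(U,\pi)$ and $(U',\pi')$ be lifts of orders $N$ and $N'$, with multipliers $\mathcal W$ and $\mathcal W'$. Then $\mathcal W[x_1,x_2]\subset\mathcal W'[x_1,x_2]$ if and only if some CP map $\Phi:\mathcal S^N\to\mathcal S^{N'}$ satisfies*

$$\Phi(U)\subset U',\qquad \pi'\Phi=\pi\ \text{ on }U. \tag{7}$$

*In this case $\mathcal W[x]\subset\mathcal W'[x]$ for every $n$.*

*Proof:* See Section 2.3. □

For $T\in\mathcal G$, let $\mathcal M(T)$ be the set of CP maps $\Phi:\mathcal S^N\to\mathcal S^N$ with $\Phi(U)\subset U$ and $\pi\Phi=T\pi$ on $U$. Note that $\mathcal M(T)\mathcal M(T')\subset\mathcal M(TT')$.

**Lemma 4** *Suppose that $\mathcal M(T)\ne\emptyset$ for every $T\in\mathcal G$. Then there are an embedding $\rho$ of order at most $N$, a CP map $\Theta$ and a matrix $J$ such that $\sigma=\Theta\rho$ satisfies*

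$$\sigma(\mathcal E)\subset U,\qquad \pi\sigma(y)=y,\qquad \rho(y)=J\sigma(y)J^T\qquad(y\in\mathcal E).$$

*Proof:* See Section 2.4. □

Let $(U,\pi)$ be invariant and $T\in\mathcal G$. The lift $(U,T\pi)$ has multipliers $T\mathcal W[x]$. Lemma 3 therefore gives $\mathcal M(T)\neq\emptyset$ and, applied also to $T^{-1}$, gives $T\mathcal W[x]=\mathcal W[x]$ for every $n$.

Let $\rho_1,\Theta_1$ be given by Lemma 4. If $\rho_1(w)$ is an SOS matrix, then $\Theta_1\rho_1(w)$ is an SOS matrix with values in $U$, and $\pi$ maps it to $w$. This proves the second inclusion in (4). The first follows from $\rho_1(y^2)=\rho_1(y)^2$.

For the third inclusion we dualize. Put $U^\circ=(\ker\pi)^\perp\subset\mathcal S^N$, and define $\pi^\circ:U^\circ\to\mathcal E$ by

$$\pi^\circ(Y)\bullet\pi(Z)=\langle Y,Z\rangle\qquad(Z\in U).$$

Since $U$ contains a positive definite matrix, every functional on $U$ that is nonnegative on $U_+$ is represented by some $Y\succeq0$. Together with the self-duality of $\mathcal E_+$, this gives $\pi^\circ(U_+^\circ)=\mathcal E_+$. The same positive definite matrix shows that $U^\circ_+\cap\ker\pi^\circ=\{0\}$. The last condition of (3) and separation give a positive definite matrix in $U^\circ$. Thus $(U^\circ,\pi^\circ)$ is a lift.

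If $\Phi\in\mathcal M(T)$, then $\Phi^*$ preserves $U^\circ$ and $\pi^\circ\Phi^*=T^*\pi^\circ$. As $\mathcal G$ is closed under adjoints, Lemma 4 applies to the dual lift and gives $\rho_2,\Theta_2,J$ with

$$y\bullet\pi(Z)=\langle\Theta_2\rho_2(y),Z\rangle\qquad(y\in\mathcal E,\ Z\in U).$$

Hence $\pi=\rho_2^*\Theta_2^*$ on $U$, which proves the third inclusion. If $U=\mathcal S^N$, then $\Theta_2\rho_2=\pi^*$. It follows that $\rho_2^*(Z)=\pi(J^TZJ)$, which gives equality.

Conversely, an embedding satisfies $\rho(P(a)y)=\rho(a)\rho(y)\rho(a)$, and hence $P(a)\rho^*(Z)=\rho^*(\rho(a)Z\rho(a))$. Both of its lifts are therefore invariant. Theorem 1 follows.

In part 1 of Corollary 2, every embedding is orthogonally equivalent to a direct sum of copies of the standard action $\rho_0$ on the real space $\mathbb K^\ell$; see [4]. So (4) gives $\mathcal W_{\rho_0}[x]\subset\mathcal W[x]\subset\mathcal W^{\rho_0}[x]$. Up to a positive factor, $\rho_0\rho_0^*$ is the orthogonal projection onto $\rho_0(\mathcal E)$. This projection averages the conjugations by right multiplication with the standard units of $\mathbb K$, so it is CP. The three cones therefore coincide. Finally, $\rho_0^*(vv^T)$ is a fixed positive multiple of $vv^*$, which identifies the cone.

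In part 2, the embeddings are the maps

$$\rho(y_0,\dots,y_q)=y_0I+\sum_{i=1}^qy_i\Gamma_i, \tag{8}$$

where the $\Gamma_i$ are pairwise anticommuting symmetric involutions. Their least order is the dimension of an irreducible real Clifford module, which is the stated number [19, Chapter I]. Part 3 follows from Albert's theorem that the exceptional algebra has no embedding [1].

### 2.3 Proof of Lemma 3

A CP map satisfying (7) clearly gives the inclusion for every $n$. For the converse, assume that $\mathcal W[x_1,x_2]\subset\mathcal W'[x_1,x_2]$, and let

$$\mathcal X=\{F\in\mathbb R^{N\times N}:FF^T\in U\}.$$

The main step encodes the linear relations among finitely many points of $\mathcal X$ in the singular points of a plane curve.

**Lemma 5** *For any $F_1,\dots,F_p\in\mathcal X$, there is a linear map $\Lambda$ from $\mathbb R^{N\times N}$ to a space of matrices with $N'$ rows such that*

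$$\Lambda(F)\Lambda(F)^T\in U',\qquad \pi'\big(\Lambda(F)\Lambda(F)^T\big)=\pi(FF^T) \tag{9}$$

*for $F=F_1,\dots,F_p$.*

*Proof:* List every matrix twice. Then $p\ge2$, and no coordinate vanishes identically on the space $\{\lambda\in\mathbb R^p:\sum_a\lambda_aF_a=0\}$. Choose a basis $\lambda^1,\dots,\lambda^k$ of this space with no zero entry.

For each $a$ there is a real polynomial $\mu_a(t)$, with only real zeros, such that $\mu_a(j)=\lambda^j_a$ for $j=1,\dots,k$. To obtain it, insert further nodes and values until the signs alternate, and interpolate with least degree.

Write $(x_1,x_2)=(t,u)$ and $\eta(t)=\prod_{j=1}^k(t-j)$. Define

$$F(t,u)=\frac1{\eta(t)}\sum_{a=1}^p\mu_a(t)F_a\prod_{b\ne a}\big(u-b\eta(t)\big).$$

At $t=j$ the sum equals $u^{p-1}\sum_a\lambda_a^jF_a=0$, so $F$ is a polynomial matrix. On the curve $C_a=\{u=a\eta(t)\}$ we have

$$F=\nu_a(t)F_a,\qquad\text{where }\ \nu_a=\omega_a\eta^{p-2}\mu_a,\quad\omega_a=\prod_{b\ne a}(a-b).$$

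Let $B(t,u)$ be the orthogonal projection of $FF^T$ onto $U^\perp$. It vanishes on every $C_a$. For $\epsilon>0$ put

$$Z_\epsilon=FF^T-B+\Big(\epsilon+\frac{\|B\|^2}{4\epsilon}\Big)I=FF^T+\frac{(2\epsilon I-B)^2+(\|B\|^2I-B^2)}{4\epsilon}.$$

The first expression shows that $Z_\epsilon$ has values in $U$. The second shows that it is an SOS matrix. Indeed, $\|B\|^2I-B^2$ is the sum of $\|v\|^2I-vv^T$ over the columns $v$ of $B$, and each such term is an SOS matrix by Lagrange's identity.

By assumption, $\pi(Z_\epsilon)=\pi'(G_\epsilon G_\epsilon^T)$ for a polynomial matrix $G_\epsilon$ such that $G_\epsilon G_\epsilon^T$ has values in $U'$. By Section 2.1, we may bound its degree and fix its number of columns independently of $\epsilon$. On $C_a$,

$$\pi'(G_\epsilon G_\epsilon^T)=\nu_a^2\,\pi(F_aF_a^T)+\epsilon\,\pi(I).$$

By (6), the restrictions of $G_\epsilon$ to $\bigcup_aC_a$ are pointwise bounded as $\epsilon\to0$. They lie in a finite-dimensional space of functions, so a subsequence converges to the restriction of a polynomial matrix $G$. On $C_a$ we obtain

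$$GG^T\in U',\qquad\pi'(GG^T)=\nu_a^2\,\pi(F_aF_a^T).$$

By (6) again, the rational matrix $G(t,a\eta(t))/\nu_a(t)$ is bounded on the real line. Since $\nu_a$ has only real zeros, this matrix has no poles, and so it is a constant $H_a$. Thus $H_aH_a^T\in U'$ and $\pi'(H_aH_a^T)=\pi(F_aF_a^T)$.

The divided difference of $G(t,\cdot)$ at the nodes $\eta(t),2\eta(t),\dots,p\eta(t)$ is a polynomial in $t$. It equals

$$\sum_a\frac{G(t,a\eta(t))}{\omega_a\eta(t)^{p-1}}=\frac1{\eta(t)}\sum_a\mu_a(t)H_a.$$

Hence $\sum_a\lambda^j_aH_a=0$ for every $j$. The $H_a$ thus satisfy all linear relations among the $F_a$, and $F_a\mapsto H_a$ extends to the required linear map. □

By finite dimensionality, we can choose $F_1,\dots,F_p\in\mathcal X$ so that every quadratic form vanishing at these points vanishes on $\mathcal X$. After extending $\pi$ and $\pi'$ linearly to all symmetric matrices, (9) is a system of homogeneous quadratic equations in $F$. The map of Lemma 5 therefore satisfies (9) on all of $\mathcal X$.

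Write the $i$th column of $\Lambda(F)$ as $\sum_jK_{ij}F\mathbf e_j$, where $\mathbf e_j$ are the coordinate vectors. Averaging over orthogonal matrices $O$ gives

$$\int\Lambda(FO)\Lambda(FO)^T\,dO=\frac1N\sum_{i,j}K_{ij}FF^TK_{ij}^T=:\Phi(FF^T).$$

If $F\in\mathcal X$, then $FO\in\mathcal X$ and $(FO)(FO)^T=FF^T$. So (9) yields $\Phi(Z)\in U'$ and $\pi'\Phi(Z)=\pi(Z)$ for all $Z\in U_+$. Since $U_+$ spans $U$, the CP map $\Phi$ satisfies (7). Lemma 3 follows.

### 2.4 Proof of Lemma 4

We construct in turn an action of $\mathcal G$, a linear section of $\pi$ and an embedding. The first step borrows the minimal projection device of Hamana [12]. The link between positive projections and Jordan algebras goes back to Effros and Størmer [6].

*An action of $\mathcal G$.* For $\Phi\in\mathcal M(T)$, (6) gives $\operatorname{tr}\Phi(I)\le\kappa\,e\bullet T\pi(I)$. So the sets $\mathcal M(T)$ are compact, convex and locally uniformly bounded. In particular, every $\Phi\in\mathcal M(\mathrm{id})$ has bounded powers. The averages of these powers converge to a projection onto the fixed space of $\Phi$, and this projection belongs to $\mathcal M(\mathrm{id})$.

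Choose a projection $\Pi\in\mathcal M(\mathrm{id})$ of least rank, and let $\mathcal A\subset\mathcal S^N$ be its range. For $\Phi\in\mathcal M(\mathrm{id})$, the fixed space of $\Pi\Phi$ is contained in $\mathcal A$, so by minimality it equals $\mathcal A$. Consequently, if $\Phi\in\mathcal M(T)$ and $\Psi\in\mathcal M(T^{-1})$, then $\Pi\Phi$ and $\Pi\Psi$ are mutually inverse on $\mathcal A$. Hence

$$\tau(T)=\Pi\Phi|_{\mathcal A}$$

does not depend on the choice of $\Phi\in\mathcal M(T)$, and $\tau$ is a representation of $\mathcal G$ on $\mathcal A$. It is continuous because it is locally bounded and has a closed graph. It preserves $\mathcal A\cap\mathcal S^N_+$ and $\mathcal A\cap U$, and $\pi\tau(T)=T\pi$ on the latter space.

*A linear section.* For $y\in\mathcal E_+$, the set $\{Z\in\mathcal A\cap U_+:\pi(Z)=y\}$ is compact and convex. It is nonempty, as one sees by applying $\Pi$ to a preimage of $y$ in $U_+$. Let $Z_y$ be its centroid within its affine hull. Then

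$$\tau(T)Z_y=Z_{Ty},\qquad Z_{\lambda y}=\lambda Z_y\quad(\lambda\ge0).$$

Fix a simple ideal of $\mathcal E$, and let $\mathcal R$ be the set of nonnegative multiples of its primitive idempotents. The map $y\mapsto Z_y$ is continuous on $\mathcal R$, because a compact subgroup of $\mathcal G$ is transitive on these idempotents.

The space $V=\operatorname{span}\{Z_y:y\in\mathcal R\}$ is invariant under $\tau$. The factors of $\mathcal G$ belonging to the other ideals act trivially on $V$, and scalars act as scalars. By Weyl's complete reducibility theorem, $V_0=V\cap\ker\pi$ has an invariant complement $V_1$ in $V$.

Let $c\in\mathcal R$ be a primitive idempotent, and take $T_t$ from (5). For $y\in\mathcal R$ we have $Z_{T_ty}\to\lambda_c(y)Z_c$ as $t\to0$. By linearity,

$$\tau(T_t)Z\to\lambda_c(\pi(Z))Z_c\qquad(Z\in V).$$

In particular, $\tau(T_t)\to0$ on $V_0$. But $\tau(T_t)$ fixes $Z_c$, and hence fixes its $V_0$-component. That component must vanish. Since $c$ was arbitrary, $V=V_1$, and $\pi$ maps $V$ bijectively onto the ideal.

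Combining the inverse maps for all simple ideals, we obtain a linear map $\sigma:\mathcal E\to\mathcal A\cap U$ with

$$\pi\sigma=\mathrm{id},\qquad\sigma(\mathcal E_+)\subset\mathcal S^N_+,\qquad\tau(T)\sigma=\sigma T. \tag{10}$$

*An embedding.* Write $\Pi(Z)=\sum_iK_iZK_i^T$, and let $C$ be the orthogonal projector onto $(\bigcap_i\ker K_i)^\perp$. Factor $C\sigma(e)C=RR^T$ with $R$ of full column rank, and define

$$J=(R^TR)^{-1}R^TC,\qquad\rho(y)=J\sigma(y)J^T,\qquad\Theta(Z)=\Pi(RZR^T).$$

Then $\rho(e)=I$, and $\rho(y)\succeq0$ for $y\in\mathcal E_+$. For every $y$, the matrices $\pm C\sigma(y)C$ are bounded above by a multiple of $RR^T$. Hence $R\rho(y)R^T=C\sigma(y)C$. As $K_iC=K_i$, it follows that $\Theta\rho=\Pi\sigma=\sigma$. In particular, $\rho$ is injective. Since $CR=R$, the map $\Theta$ annihilates no nonzero positive semidefinite matrix.

Now let $c$ be any idempotent. Let $\mathcal B$ be the space of all $B\in\mathcal A$ such that, for some $\lambda>0$,

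$$\pm B\preceq\lambda\sigma(c)\quad\text{and}\quad\pm B\preceq\lambda\sigma(e-c).$$

By (5) and (10), $\tau(T_t)$ preserves $\mathcal B$, and its norm on $\mathcal B$ is at most a constant times $\min\{1,t^2\}$. Letting $t\to0$ in $\tau(T_t)\tau(T_{1/t})=\mathrm{id}$ shows that $\mathcal B=\{0\}$.

The matrix $\Delta=\rho(c)-\rho(c)^2$ satisfies $0\preceq\Delta\preceq\rho(c)$ and $\Delta\preceq\rho(e-c)$. Thus $\Theta(\Delta)\in\mathcal B$, and so $\Delta=0$. Therefore $\rho$ maps every Jordan frame to orthogonal projectors with sum $I$, and such projectors annihilate one another. The spectral theorem in $\mathcal E$ gives $\rho(y^2)=\rho(y)^2$. Lemma 4 follows.

## 3 Sparse SOS and SDP relaxations from lifts

Let $I_1,\dots,I_m$ cover $\{1,\dots,n\}$. We take the sparse problem of [18] with explicit ball constraints $h_j=M_j-\|x_{I_j}\|^2$:

$$\langle POP\rangle\quad\text{minimize } f=\sum_{j=1}^mf_j(x_{I_j})\ \text{ subject to } g_j(x_{I_j})\in\mathcal E_{j+},\ \ h_j\ge0\ \ (j=1,\dots,m).$$

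Assume that it is feasible, with optimal value $\zeta^*$. Choose a lift of each $\mathcal E_{j+}$, with multipliers $\mathcal W_j$, and put $r_j=\lceil\deg g_j/2\rceil$. Writing $\mathbb R[x]_r^2$ for the sums of squares of degree at most $2r$, consider

$$\langle SOS\rangle_r\quad\text{maximize }\zeta\ \text{ subject to } f-\zeta\in\sum_{j=1}^m\Big(\mathbb R[x_{I_j}]^2_r+h_j\mathbb R[x_{I_j}]^2_{r-1}+g_j\bullet\mathcal W_j[x_{I_j}]_{r-r_j}\Big).$$

Its value $\zeta_r$ is at most $\zeta^*$. *Finite convergence* means that $\zeta_r=\zeta^*$ for some $r$.

Suppose that all the lifts are invariant. Then no $\zeta_r$ depends on the scalings of the $g_j$. By (4), $\zeta_r$ is at least the bound obtained from the multipliers $\mathcal E_j[x_{I_j}]^2$ under any scalings. If the $I_j$ have the running intersection property, Theorem 1 of [18], applied to the algebras $\mathcal E_j\times\mathbb R$, therefore gives $\zeta_r\to\zeta^*$.

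The next theorem shows that, as regards exactness, raising the order cannot make up for a weaker lift.

**Theorem 6** *For two lifts $(U,\pi)$ and $(U',\pi')$ of $\mathcal E_+$, the following are equivalent.*

1. *Some CP map satisfies (7).*
2. *In every $\langle POP\rangle$, replacing the first lift by the second in a constraint over $\mathcal E_+$ decreases no $\zeta_r$.*
3. *Every $\langle POP\rangle$ with $m=1$, $n=3$ and $\mathcal E_1=\mathcal E$ that has finite convergence with the first lift has finite convergence with the second.*

*In particular, a lift is invariant if and only if scalings preserve finite convergence for these problems in three variables.*

*Proof:* Lemma 3 shows that 1 implies 2, and 2 clearly implies 3. Assume 3, and let $w\in\mathcal W[x_1,x_2]_d$. Choose a basis $b_0,\dots,b_k$ of $\mathcal E$ in the interior of $\mathcal E_+$, and put

$$y=\sum_{i=0}^kx_1^{2i(d+1)}b_i,\qquad g=x_3y,\qquad f=g\bullet w,\qquad h=1-\|x\|^2.$$

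This problem has $\zeta^*=0$ and finite convergence with the first lift. Hence $\zeta_r=0$ for some $r$ with the second.

This value is attained. On a small closed ball around $(0,0,1/2)$, we have $h>0$ and $g$ is interior to $\mathcal E_+$. So the three multipliers in a representation of $f+\epsilon$ stay bounded there as $\epsilon\to0$. Their coefficients are then bounded, and their cones are closed. We obtain

$$f=s_0+s_1h+g\bullet w',\qquad s_0,s_1\in\mathbb R[x]^2,\quad w'\in\mathcal W'[x].$$

Setting $x_3=0$ shows that $s_0$ and $s_1$ vanish on a disk in that plane. Being sums of squares, they are divisible by $x_3^2$. The terms linear in $x_3$ now give

$$y\bullet w=y\bullet\bar w,\qquad\text{where }\bar w=w'(x_1,x_2,0)\in\mathcal W'[x_1,x_2].$$

Every summand $x_1^{2i(d+1)}\,b_i\bullet\bar w$ is nonnegative, so its degree is at most $\deg(y\bullet w)\le2k(d+1)+2d$. Taking $i=k$ gives $\deg(b_k\bullet\bar w)\le2d$. Since $b_k$ is interior and $\bar w$ has values in $\mathcal E_+$, we get $\deg\bar w\le2d$. Different summands of $y\bullet(w-\bar w)$ therefore have no monomial in common, and $w=\bar w$. Lemma 3 now gives 1.

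For the last assertion, note that replacing $g$ by $Tg$, for a scaling $T$, is the same as replacing $\pi$ by $T\pi$. □

The same argument settles example (2). For $D=I$, the multiplier $X^2$ gives $\zeta_2=\zeta^*=0$. Suppose that $\zeta_r=0$ for $D=\operatorname{diag}(1,2)$. The value is attained, and the terms linear in $Y$ give

$$X^2=D\Big(\sum_iF_i(X)^2\Big)D$$

with symmetric polynomial matrices $F_i$, necessarily linear in $X$. If $X$ has rank one, then $DF_i(X)D$ must be a multiple of $X$. A linear map of $\mathcal S^2$ with this property is scalar, so $F_i(X)=\alpha_iD^{-1}XD^{-1}$. Taking $X=I$ gives $D^2=(\sum_i\alpha_i^2)I$, a contradiction.

One might hope to avoid Corollary 2 by formulating the SDP differently at each order. By an *SDP formulation of order $M$* of a cone we mean any description of it as a linear image of a linear section of $\mathcal S^M_+$. In two cases the obstruction persists for all such formulations, even with quadratic multipliers.

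**Theorem 7**

1. *Let $(U,\pi)$ be an invariant lift of $\mathcal Q_+^{1+q}$ with $U=\mathcal S^N$, and let $n\ge q$. Then every SDP formulation of $\mathcal W[x]_1$ has order at least $2^{\Omega(q^{2/13})}$.*
2. *Let $\mathcal E$ be the exceptional algebra, and let $n\ge16$. Let $\mathcal D$ be a cone of $\mathcal E_+$-valued polynomials that contains the squares of all affine $\mathcal E$-valued polynomials and is preserved by scalings. Then $\mathcal D$ has no SDP formulation.*

*Proof:* In part 1, Theorem 1 gives $\mathcal W=\mathcal W^\rho$ with $\rho$ as in (8). The elements of $\mathcal W[x]_1$ are $w=\rho^*(FF^T)$ with $F=F_0+\sum_ax_aF_a$. Up to fixed factors, the coefficients of $w$ are $\langle F_a,F_b\rangle$ and $\langle F_a,\Gamma_iF_b\rangle$.

Let $k=\lfloor q/4\rfloor$. Put $i'=0$ if $i\equiv1\pmod 4$, and $i'=i-1$ otherwise. The equations

$$\|F_0\|^2=1,\qquad\|F_i-\Gamma_iF_{i'}\|^2=0\quad(i=1,\dots,4k)$$

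are affine in $w$. They force $F_{4j}=S_jF_0$, where $S_j=\Gamma_{4j}\Gamma_{4j-1}\Gamma_{4j-2}\Gamma_{4j-3}$. The $S_j$ are commuting symmetric involutions. Every sign vector $s\in\{\pm1\}^k$ occurs as a joint eigenvalue, because $\Gamma_{4j}$ anticommutes with $S_j$ and commutes with the other $S_i$. If $E_s$ projects onto the joint eigenspace, then

$$\langle F_{4i},F_{4j}\rangle=\sum_ss_is_j\|E_sF_0\|^2.$$

So an affine section of $\mathcal W[x]_1$ projects onto the cut polytope on $k$ nodes. Lee, Raghavendra and Steurer [20] proved that every semidefinite lift of this polytope has order at least $2^{\Omega(k^{2/13})}$.

For part 2, we may assume $n=16$ by setting the other variables to zero. Take the Peirce decomposition $\mathcal E=\mathbb Rc\oplus\mathbb R^{16}\oplus\mathbb R^{1+9}$ for a primitive idempotent $c$. We use two facts from [7, Chapters IV–VI].

- For $v\in\mathbb R^{16}$, the last component $Q(v)$ of $v^2$ is a fixed positive multiple of $(\|v\|^2,v^T\Gamma_1v,\dots,v^T\Gamma_9v)$, where the $\Gamma_i$ are anticommuting symmetric involutions of order 16.
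- The Frobenius transformations $\theta(v)\in\mathcal G$ satisfy $\theta(v+v')=\theta(v)\theta(v')$ and $\theta(v)c=c+v+Q(v)$.

The form $\varphi(x,v)=Q(x)\bullet Q(v)$ is not a sum of squares; related forms appear in [10]. Suppose otherwise, so that $\varphi=\sum_j(x^TB_jv)^2$. The form vanishes when $x$ and $v$ lie in opposite eigenspaces of some $\Gamma_i$, so each $B_j$ commutes with every $\Gamma_i$. The $\Gamma_i$ generate $\mathbb R^{16\times16}$ [19], and hence $\varphi$ is a multiple of $(x^Tv)^2$. But $\varphi$ is positive at two orthogonal nonzero vectors in the same eigenspace of $\Gamma_1$.

We now use the local argument of Scheiderer [23]. Suppose that $\mathcal D=\pi'(U'\cap\mathcal S^M_+)$. After restricting to a face, $U'$ contains a positive definite matrix. For each $(x,v)$, the functional

$$w\mapsto\hat w(x,v)=w(x)\bullet\theta(v)c$$

is nonnegative on $\mathcal D$. Hence there is a square matrix $H(x,v)$ with $\hat w(x,v)=\langle Z,HH^T\rangle$ whenever $Z\in U'$ and $w=\pi'(Z)$. We can choose $H$ semialgebraic, and thus analytic on a ball around some point $(x^0,v^0)$ [2].

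On this ball, each $\hat w$ with $w\in\mathcal D$ is a sum of squares of functions in the span of the entries of $H$. These sums of squares form a closed cone, so the same holds for $w$ in the closure of $\mathcal D$. That closure contains

$$w=\theta(-v^0)^*Q(x-x^0)=\lim_{t\to0}\theta(-v^0)^*P(tc+e-c)\,(x-x^0)^2,$$

for which $\hat w=\varphi(x-x^0,v-v^0)$. Taking the Taylor terms of lowest order at $(x^0,v^0)$ expresses $\varphi$ as a sum of squares of polynomials, a contradiction. □

## 4 Concluding remarks

Condition (7) is linear in the positive semidefinite matrix $\sum_i\operatorname{vec}(K_i)\operatorname{vec}(K_i)^T$. By Theorem 6, one SDP feasibility problem of order $NN'$ therefore decides whether one lift dominates another for all sparse POPs and all relaxation orders.

The uniqueness in part 1 of Corollary 2 covers the second-order cones with $q=2,3$, and it fails for every $q\ge4$. To see this, replace each $\Gamma_i$ in (8) by $\Gamma_i\oplus(-\Gamma_i)$. The symmetric matrix $S=\Gamma_1\Gamma_2\Gamma_3\Gamma_4$ is then orthogonal to $\rho(\mathcal E)$. If $\mathcal W^\rho[x_1,x_2]=\mathcal W_\rho[x_1,x_2]$, Lemma 3 makes the orthogonal projection onto $\rho(\mathcal E)$ a CP map $Z\mapsto\sum_jK_jZK_j^T$. It fixes $I$ and $\Gamma_i$, so

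$$\sum_j(\Gamma_iK_j-K_j\Gamma_i)(\Gamma_iK_j-K_j\Gamma_i)^T=0.$$

Each $K_j$ thus commutes with every $\Gamma_i$, and the projection fixes $S$, which is impossible.

Theorem 1 concerns relaxations that use one lift at all orders, and Theorem 7 reaches beyond this class only in the two stated cases. We do not know whether second-order cones admit a convergent, scaling-invariant hierarchy of some other form whose size, at each fixed order, is polynomial in $n$ and $q$.

## References

[1] A. A. Albert, "On a certain algebra of quantum mechanics", *Annals of Mathematics*, **35** (1934) 65–73.

[2] J. Bochnak, M. Coste and M.-F. Roy, *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] M.-D. Choi, T. Y. Lam and B. Reznick, "Real zeros of positive semidefinite forms. I", *Mathematische Zeitschrift*, **171** (1980) 1–26.

[4] J.-L. Clerc, "Représentations d'une algèbre de Jordan, polynômes invariants et harmoniques de Stiefel", *Journal für die reine und angewandte Mathematik*, **423** (1992) 47–71.

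[5] M. Dannemüller and T. Netzer, "Lifts of operator systems", arXiv:2508.15348, 2025.

[6] E. G. Effros and E. Størmer, "Positive projections and Jordan structure in operator algebras", *Mathematica Scandinavica*, **45** (1979) 127–138.

[7] J. Faraut and A. Korányi, *Analysis on Symmetric Cones*, Oxford University Press, New York, 1994.

[8] H. Fawzi, J. Saunderson and P. A. Parrilo, "Equivariant semidefinite lifts and sum-of-squares hierarchies", *SIAM Journal on Optimization*, **25** (2015) 2212–2243.

[9] T. Fritz, T. Netzer and A. Thom, "Spectrahedral containment and operator systems with finite-dimensional realization", *SIAM Journal on Applied Algebra and Geometry*, **1** (2017) 556–574.

[10] J. Ge and Z. Tang, "Isoparametric polynomials and sums of squares", *International Mathematics Research Notices*, 2023.

[11] J. Gouveia, P. A. Parrilo and R. R. Thomas, "Lifts of convex sets and cone factorizations", *Mathematics of Operations Research*, **38** (2013) 248–264.

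[12] M. Hamana, "Injective envelopes of operator systems", *Publications of the RIMS*, **15** (1979) 773–785.

[13] J. W. Helton, I. Klep and S. McCullough, "The matricial relaxation of a linear matrix inequality", *Mathematical Programming*, **138** (2013) 401–445.

[14] D. Henrion and J. B. Lasserre, "Convergent relaxations of polynomial matrix inequalities and static output feedback", *IEEE Transactions on Automatic Control*, **51** (2006) 192–202.

[15] L. Kapelevich, C. Coey and J. P. Vielma, "Sum of squares generalizations for conic sets", *Mathematical Programming*, **199** (2023) 1417–1429.

[16] M. Kojima, "Sums of squares relaxations of polynomial semidefinite programs", Research Report B-397, Tokyo Institute of Technology, 2003.

[17] M. Kojima and M. Muramatsu, "An extension of sums of squares relaxations to polynomial optimization problems over symmetric cones", *Mathematical Programming*, **110** (2007) 315–336.

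[18] M. Kojima and M. Muramatsu, "A note on sparse SOS and SDP relaxations for polynomial optimization problems over symmetric cones", Research Report B-421, Tokyo Institute of Technology, 2006, revised 2007.

[19] H. B. Lawson and M.-L. Michelsohn, *Spin Geometry*, Princeton University Press, Princeton, 1989.

[20] J. R. Lee, P. Raghavendra and D. Steurer, "Lower bounds on the size of semidefinite programming relaxations", *Proceedings of the 47th ACM Symposium on Theory of Computing* (2015) 567–576.

[21] Yu. E. Nesterov and M. J. Todd, "Self-scaled barriers and interior-point methods for convex programming", *Mathematics of Operations Research*, **22** (1997) 1–42.

[22] D. Papp and F. Alizadeh, "Semidefinite characterization of sum-of-squares cones in algebras", *SIAM Journal on Optimization*, **23** (2013) 1398–1423.

[23] C. Scheiderer, "Spectrahedral shadows", *SIAM Journal on Applied Algebra and Geometry*, **2** (2018) 26–44.

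[24] C. W. Scherer and C. W. J. Hol, "Matrix sum-of-squares relaxations for robust semi-definite programs", *Mathematical Programming*, **107** (2006) 189–211.
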